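# Matching the Bayes Error up to a Factor $1+\varepsilon$ with Sequential Training Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A testing sequence of fixed length $n$ comes from one of two unknown distributions, and training samples from both can be drawn sequentially. Li and Wang determined the optimal error exponents in this setup. We study the error probability itself. On an alphabet of size $d$, we give a randomized test whose Bayes risk is at most $1+\varepsilon$ times that of the likelihood ratio test, for every $n$ and every pair of distributions. For $\varepsilon\le1$, it uses at most $100nd/\varepsilon^2$ training samples in expectation under the prior. For equal priors and $\varepsilon\le1/10$, this is optimal up to an absolute constant. At each fixed pair of distinct distributions with full support, the same test uses only $n+o(n)$ samples in expectation, and no smaller leading constant works for all such pairs. Sequentiality is essential: with equal priors, a test limited to $M\ge n$ training samples loses a factor of at least $\frac1{20}e^{n^2/(200M)}$ at some pair. The main tool is a procedure that samples exactly from the posterior law of the hypothesis without knowing the distributions. We also obtain linear upper bounds for Gaussian location and Poisson families, and the optimal order for densities on a cube whose logarithms are Hölder of exponent at most one.

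## I. Introduction

When two distributions $P_0$ and $P_1$ are known, the likelihood ratio test is the best way to decide which of them generated $n$ observations. In many applications the distributions are available only through training samples. A typical case is an expensive experiment that is compared with two simulators. The number of real observations is then fixed, while the simulators can be run for as long as the data seem to require.

Li and Wang [1] formalized this situation as the Semi-Sequential-2 setup of universal classification. They characterized its optimal error exponents on a fixed finite alphabet, under a constraint on the expected stopping time. One term of their formula is the exponent of a decision maker who knows $P_0$ and $P_1$, and sometimes this term is attained. They also observe that finitely many samples never reveal the distributions. Among their open problems are guarantees at finite $n$, growing alphabets, continuous distributions and tests of low complexity.

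Equal exponents allow the two error probabilities to differ by an unbounded factor. This leads to the question studied here: *can sequential training samples replace knowledge of the distributions at the level of the error probability, for every $n$ and every pair, and how many are needed?*

For the Bayes risk on a finite alphabet they can, and a number linear in $n$ suffices. Call a test $C$-competitive if its risk is at most $C$ times the risk attainable with known distributions. On an alphabet of size $d$ we prove the following.

- There is a $(1+\varepsilon)$-competitive test that uses $O(nd/\varepsilon^2)$ training samples in expectation. It needs no separation between $P_0$ and $P_1$ and no lower bound on their probabilities. For equal priors and $\varepsilon\le1/10$, the order is optimal jointly in $n$, $d$ and $\varepsilon$.
- At every fixed pair of distinct distributions with full support, this test uses $n+O(\sqrt n\log n)$ samples in expectation, from both sources together. Thus about one simulated data set is enough. The constant $1$ cannot be lowered for all such pairs.
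- Under a hard limit on the number of training samples, a bounded competitive ratio requires $\Omega(n^2)$ samples, even for probabilities bounded away from zero. If $d\ge3$ and zero probabilities are allowed, no hard limit suffices.

The achievability results rest on an exact identity. The decision maker cannot compute the posterior probability of a hypothesis, but it can output a random label with precisely that probability. It does so by removing a copy of the testing sequence from one batch of training samples and adding it to the other. The number of arithmetic operations is linear in the number of samples drawn.

The identity also holds in exponential families. Combined with quantization, it gives the optimal order $(n/\varepsilon^2)^{1+q/(2s)}$ for densities on $[0,1]^q$ with $s$-Hölder logarithms, $0<s\le1$.

### A. Related works

Universal classification with fixed-length training goes back to Ziv [2] and Gutman [3]. Distribution-dependent constraints were introduced in [4], and second-order terms were found in [5]. Sequential versions were studied in [1], [6], [7] through error exponents. The closest result is [1, Theorem 3]. With the Chernoff information as its type-I constraint, it shows that $n$ expected samples from each source attain the *exponent* of the Bayes risk. Corollary 2 below strengthens this to the risk itself.

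A second line of work treats large alphabets and smooth densities [8]–[11]. It finds the sample sizes needed for a prescribed worst-case error over pairs with a prescribed separation. At separation of order $n^{-1/2}$, the training sizes $nd$ and $n^{1+q/(2s)}$ already appear in [9], [10]. Those results do not compare the error at each pair with that pair's Bayes risk, which can be exponentially small. Sequential simulation is classical for Monte Carlo $p$-values [12], [13], where the statistic is given. Simulation-based tests for streaming observations are studied in [14].

Our sampler is a Bernoulli factory in the sense of [15]. Repeating a trial until one of two labels is accepted is the two-coin algorithm of [16], or the Bernoulli race of [17]. Swapping data between two models so that unknown factors cancel is the idea of the exchange algorithm [18], which needs the likelihoods up to normalization. A factory of polynomial cost for product likelihoods is given in [19]. Our contribution here is a trial that uses samples alone and needs only a constant number of repetitions on average.

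The main converse uses the perturbation families of Ingster [20] and Paninski [21], together with a martingale argument that handles adaptive sampling and stopping.

### B. Organization

Section II formulates the problem. Section III states a converse and an achievability bound for general families, and Section IV presents the main results. Sections V and VI prove the two general bounds. Section VII discusses scope and extensions, and Section VIII concludes. The remaining proofs are in the appendices.

### C. Notation

Logarithms are natural, and $\mathrm D(P\Vert Q)$ is the KL divergence. We write $x$ for a sequence of length $n$ and $P^n(x)$ for its probability or density. On a finite alphabet, $\hat P$ is the empirical distribution of the testing sequence, and $\mathcal D$ is the set of pairs of distinct distributions with full support. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.

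## II. Problem Formulation

### A. Binary Classification

The unknown distributions $P_0,P_1$ belong to a known family $\mathcal P$ of densities with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. Under ground truth $\theta\in\{0,1\}$, the decision maker first observes $X^n\sim P_\theta^n$. At each later step it selects $j\in\{0,1\}$ and receives an independent training sample from $P_j$. It may use its own random numbers.

The test stops, almost surely, after $\tau=\tau_0+\tau_1$ steps and outputs $\hat\theta$. Here $\tau_j$ counts the samples from $P_j$. In [1] the two sources advance together at fixed rates. Our tests can be run in that model with unit rates, in at most $\tau$ time steps.

Fix prior weights $w_0,w_1>0$ with $w_0+w_1=1$. The risk and the expected number of training samples at the pair $(P_0,P_1)$ are
$$
R=\sum_\theta w_\theta\,\mathbb P_\theta\{\hat\theta\ne\theta\},\qquad N=\sum_\theta w_\theta\,\mathbb E_\theta[\tau].
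$$
Put $a_j(x)=w_jP_j^n(x)$ and $a=a_0+a_1$. The Bayes risk with known distributions is $R^*=\int\min\{a_0,a_1\}\,d\mu^n$.

**Definition 1.** A test is *$C$-competitive* at a pair if $R\le CR^*$ at that pair. It is an *exact posterior sampler* if, for every pair and almost every $x$ with $a(x)>0$,
$$
\Pr\{\hat\theta=j\mid X^n=x\}=a_j(x)/a(x),\qquad j=0,1.
$$

Given $X^n=x$, the behavior of a test does not depend on $\theta$. Let $j(x)$ be a label minimizing $a_j(x)$. Then
$$
R-R^*=\int|a_1-a_0|\,\Pr\{\hat\theta=j(x)\mid x\}\,d\mu^n,\qquad N=\int a\,\mathbb E[\tau\mid x]\,d\mu^n. \tag{1}
$$

### B. Families with an Additive Sufficient Statistic

Let $t$ map $\mathcal X$ into $\mathbb Z^d$ or $\mathbb R^d$. The *sum* of a batch $y_1,\dots,y_r$ is $\sum_it(y_i)$. Denote its density under $P^r$, with respect to counting or Lebesgue measure, by $f_P^r$. The sum of the testing sequence is $S=S(x)$. Fix an integer $m\ge1$.

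**Assumption 1.** The densities $f_P^m$ and $f_P^{m+n}$ exist, and there is a finite function $F\ge0$, not depending on $P$, with the following properties. For every $P\in\mathcal P$ and almost every $x$,
$$
f_P^{m+n}(b)\,F(x,b)=P^n(x)\,f_P^m(b-S)\quad\text{for almost every } b, \tag{2}
$$
and $F(x,A+S)>0$ almost surely when $A\sim f_P^m$.

Thus $F(x,b)$ is the conditional density of the first $n$ out of $m+n$ samples, given that their total sum is $b$. It is the Rao–Blackwell estimator of $P^n(x)$.

The assumption holds for any exponential family with natural statistic $t$ for which $f_P^m$ exists. Indeed, there $f_P^r(b)=h_r(b)e^{\langle\eta,b\rangle-r\psi(\eta)}$ for a known function $h_r$. One takes $F(x,b)=h_m(b-S)/h_{m+n}(b)$, and $F=0$ where the denominator vanishes.

The cost of our test is governed by
$$
\kappa_m(P)=\int\mathbb E\big[F(x,A+S(x))\big]\,\mu^n(dx),\qquad A\sim f_P^m .
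$$

## III. Results for General Families

We begin with the converse, which does not need Assumption 1.

**Proposition 1 (Converse).** Let $\nu$ be a probability measure. Let $\psi_1,\dots,\psi_k:\mathcal X\to[-1,1]$ be nonzero on disjoint sets. Suppose that each $\psi_i$ has a symmetric law under $\nu$, and that $\int\psi_i^2\,d\nu=v/k$ with $v\ge1/3$. For $0<\varepsilon\le1/10$ and $\sigma\in\{-1,1\}^k$, define
$$
\rho=\frac{4\varepsilon}{\sqrt{nv}},\qquad g_\sigma=\sum_i\sigma_i\psi_i,\qquad dQ_\sigma=(1+\rho g_\sigma)\,d\nu .
$$
Take $w_0=w_1=1/2$. If a test is $(1+\varepsilon)$-competitive at all pairs $(Q_{-\sigma},Q_\sigma)$, then at one of them
$$
N\ge\frac{nk}{800\,\varepsilon^2}.
$$

At these pairs the likelihood ratio test beats guessing by a margin of order $\varepsilon$. A competitive test must retain a fixed fraction of that margin, and to do so it must learn about a fixed fraction of the signs $\sigma_i$. The proof is in Section V.

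**Proposition 2 (Achievability).** Under Assumption 1, for every integer $\gamma\ge1$ there is a test $\Psi_{m,\gamma}$ such that, for every pair and almost every $x$ with $a(x)>0$,
$$
\Pr\{\hat\theta=j\mid x\}=\frac{a_j(x)^\gamma}{a_0(x)^\gamma+a_1(x)^\gamma}, \tag{3}
$$
$$
a(x)\,\mathbb E[\tau\mid x]\le2\gamma^2(2m+n)\sum_jw_j\,\mathbb E\big[F(x,A_j+S)\big], \tag{4}
$$
where $A_j\sim f^m_{P_j}$. Consequently,
$$
R\le(1+1/\gamma)R^*,\qquad N\le2\gamma^2(2m+n)\max_j\kappa_m(P_j). \tag{5}
$$

In particular, $\Psi_{m,1}$ is an exact posterior sampler. The proof is in Section VI. To apply the proposition, one chooses $m$ large enough to make $\kappa_m$ bounded.

**Corollary 1.** Let $\mathcal P$ be $\{\mathcal N(\eta,I_d):\eta\in\mathbb R^d\}$, or the family of products of $d$ Poisson laws with positive means. For every $\varepsilon\in(0,1]$, there is a test that is $(1+\varepsilon)$-competitive at all pairs and has $N\le2e(2d+1)n\lceil1/\varepsilon\rceil^2$.

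*Proof.* Take $t(y)=y$. We show that $\int F(x,A+S)\,d\mu^n=(1+n/m)^d$ for every $A$.

In the Gaussian case, evaluate $F$ from (2) with $\eta=A/m$. The integral becomes
$$
(1+n/m)^{d/2}\,\mathbb E\exp\Big(\frac{n\chi_d^2}{2(m+n)}\Big)=(1+n/m)^d.
$$
In the Poisson case, put $p=n/(m+n)$. Partial sums are conditionally binomial, so coordinate $i$ contributes the factor
$$
\sum_{c\ge0}\binom{A_i+c}{c}p^c(1-p)^{A_i}=1+n/m.
$$
Now apply (5) with $m=nd$ and $\gamma=\lceil1/\varepsilon\rceil$. ∎

## IV. Main Results on Universal Classification

In Theorems 1–4, $\mathcal P$ consists of all distributions on an alphabet of size $d\ge2$.

**Theorem 1 (Achievability).** For every $n\ge1$, $\varepsilon\in(0,1]$ and prior, there is a test such that at every pair
$$
R\le(1+\varepsilon)R^*\qquad\text{and}\qquad N\le100\,nd/\varepsilon^2 .
$$
Moreover, fix $d$, the prior and a pair in $\mathcal D$. If $n\to\infty$ with $\varepsilon\ge n^{-c}$ for some constant $c$, the same tests satisfy
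$$
N\le n+O(\sqrt n\log n).
$$

**Theorem 2 (Converse).**

(a) Let the priors be equal and $0<\varepsilon\le1/10$. A test that is $(1+\varepsilon)$-competitive throughout $\mathcal D$ has $N\ge nd/(2400\,\varepsilon^2)$ at some pair in $\mathcal D$.

(b) Fix $d$ and any prior. Suppose a sequence of tests satisfies $R\le e^{o(n)}R^*$ at each pair in $\mathcal D$. Then for every $\xi>0$ there is a pair in $\mathcal D$ at which $\liminf_n\mathbb E_\theta[\tau_\theta]/n\ge1-\xi$ for both values of $\theta$.

The next result shows that a linear cost is impossible without sequentiality. It covers all fixed-length tests.

**Theorem 3 (Bounded training).** Let the priors be equal, and suppose that $\tau\le M$ always, where $M\ge n$. Then at some pair whose probabilities are all at least $1/(5d)$,
$$
\frac R{R^*}\ge\frac1{20}\exp\Big(\frac{n^2}{200M}\Big).
$$
If $d\ge3$, there is also a pair with $R>0=R^*$.

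**Theorem 4 (Exact posterior sampling).** For every $n$ and prior, there is an exact posterior sampler with $N\le11nd$ at every pair. For fixed $d$ and prior, these samplers satisfy $N\le n+O(\sqrt n\log n)$ at each pair in $\mathcal D$. Conversely, every exact posterior sampler has $\tau\ge n$ almost surely.

Finally, for $0<s\le1$ and $L>0$, let $\mathcal H$ be the class of positive densities $p$ on $[0,1]^q$ satisfying $|\log p(y)-\log p(y')|\le L\|y-y'\|_\infty^s$.

**Theorem 5 (Hölder densities).** Let the priors be equal and $0<\varepsilon\le1/10$. Among tests that are $(1+\varepsilon)$-competitive at all pairs from $\mathcal H$, let $N^*$ be the infimum of the worst-case value of $N$. There are constants $c,C>0$, depending only on $(s,L,q)$, such that whenever $n/\varepsilon^2\ge C$,
$$
c\,(n/\varepsilon^2)^{1+q/(2s)}\le N^*\le C\,(n/\varepsilon^2)^{1+q/(2s)} .
$$

### A. Specialization to Finite Alphabets

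Let $t(y)$ be the unit vector of the symbol $y$, so that sums are count vectors and $f_P^r$ is multinomial. Write $(b)_r=b(b-1)\cdots(b-r+1)$, and set
$$
F(x,b)=\frac{\prod_y(b_y)_{S_y}}{(m+n)_n}.
$$
This is the probability of drawing $x$ without replacement from an urn of $m+n$ symbols with counts $b$. Cancelling factorials verifies (2), also when $P$ has zeros. Furthermore,
$$
F(x,A+S)=\kappa\,\Lambda(x\mid A),\qquad
\Lambda(x\mid A)=\frac{\prod_y(A_y+S_y)_{S_y}}{(m+n+d-1)_n}>0, \tag{6}
$$
where
$$
\kappa=\prod_{i=1}^n\Big(1+\frac{d-1}{m+i}\Big)\le e^{n(d-1)/m}.
$$
The function $\Lambda(\cdot\mid A)$ is Laplace's rule of succession. It is the law of $n$ draws from a Pólya urn that initially holds $A_y+1$ balls of color $y$. It therefore sums to one over $x$, and $\kappa_m(P)=\kappa$ for every $P$.

With $m=n(d-1)$, Proposition 2 gives a $(1+1/\gamma)$-competitive test with
$$
N\le2e\gamma^2(2d-1)n. \tag{7}
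$$
This already yields the uniform bounds in Theorems 1 and 4. Appendix A completes their proofs by adding a first phase that lowers the asymptotic cost to $n+o(n)$.

For Theorem 2(a), take $\nu$ uniform and $k=\lfloor d/2\rfloor\ge d/3$. Let $\psi_i$ equal $1$ at symbol $2i-1$, $-1$ at symbol $2i$, and $0$ elsewhere. Then $v=2k/d\ge2/3$ and $0<\rho<1$. All pairs in Proposition 1 lie in $\mathcal D$, and the claim follows. Theorems 2(b) and 3 are proved in Appendix B.

### B. Proof of Theorem 5

*Upper bound.* Divide the cube into $K^q$ congruent cells. Inside a cell, the log-ratio of the two conditional densities has oscillation at most $2LK^{-s}$. By Hoeffding's lemma, their KL divergence is at most $L^2K^{-2s}/2$.

Condition on the sequence $c$ of cells visited by $X^n$. By Pinsker's inequality, the two conditional laws of $X^n$ have total variation distance at most $\sqrt nLK^{-s}/2$. Choose the least $K\ge2$ that makes this at most $\varepsilon/3$.

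Let $\bar a_j(c)$ and $\bar R^*$ be the weighted likelihoods and the Bayes risk of the quantized problem. Then
$$
R^*\ge\sum_c\min_j\bar a_j(c)\int\min_jP_j^n(x\mid c)\,dx\ge(1-\varepsilon/3)\bar R^* .
$$
Apply Theorem 1 to the quantized samples with parameter $\varepsilon/3$. Its competitive ratio in the original problem is at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. Its cost is at most $900nK^q/\varepsilon^2$, which has the stated order.

*Lower bound.* Fix a Lipschitz function $\psi:[0,1]^q\to[-1,1]$ that vanishes on the boundary, changes sign under $y_1\mapsto1-y_1$, and has $v=\int\psi^2\ge1/3$. A Lipschitz approximation of $\operatorname{sign}(y_1-1/2)$ will do. Let $\nu$ be uniform, and place a rescaled copy of $\psi$ in each of $k=K^q$ cells.

The function $g_\sigma$ is bounded by $1$ and has Lipschitz constant $O(K)$. Its $s$-Hölder constant is therefore $O(K^s)$. Since $\rho\le7\varepsilon/\sqrt n\le0.7$, the $s$-Hölder constant of $\log(1+\rho g_\sigma)$ is $O(K^s\varepsilon/\sqrt n)$. Hence all $Q_\sigma$ lie in $\mathcal H$ for some $K$ of order $(\sqrt n/\varepsilon)^{1/s}$. Proposition 1 completes the proof. ∎

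### C. Comparison

In the Semi-Sequential-2 setup of [1], the sources have supplied $\lceil\alpha k\rceil$ and $\lceil\beta k\rceil$ samples at time $k$. The expected stopping time must be at most $n$ for every pair and both hypotheses. We can identify exactly which rates allow the Bayes risk to be attained under this constraint.

**Corollary 2.** Fix $d$ and the prior, and impose this constraint for all sufficiently large $n$. If $\min\{\alpha,\beta\}\ge1$, there are randomized tests with $R/R^*\to1$ at every pair in $\mathcal D$. If $\min\{\alpha,\beta\}<1$, no tests achieve even $R\le e^{o(n)}R^*$ at every pair in $\mathcal D$.

The proof is in Appendix C. The convergence in Corollary 2 is pointwise in the pair. Theorem 2(a) shows that uniformity has an additional cost.

## V. Proof of Proposition 1

Put $u=4\varepsilon\le0.4$, so that $n\rho^2v=u^2$ and $n\rho^2\le0.48$. We work in an auxiliary experiment. The vector $\sigma$ is uniform, $X^n\sim\nu^n$ is independent of $\sigma$, and the two sources are $Q_{-\sigma}$ and $Q_\sigma$. Expectations in this section refer to this experiment. Define
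$$
L_\pm=\prod_{t=1}^n\big(1\pm\rho g_\sigma(X_t)\big),\qquad\Delta=L_+-L_- .
$$

*1) Expected stopping time.* The average of $N$ over $\sigma$ equals $\mathbb E[\tau(L_++L_-)/2]$. Also,
$$
\tfrac12(L_++L_-)\ge\sqrt{L_+L_-}\ge\sqrt{1-n\rho^2}\ge0.72 .
$$
It thus suffices to prove $\mathbb E\tau\ge nk/(576\varepsilon^2)$. We may assume $\mathbb E\tau<\infty$.

*2) The decision must correlate with a linear statistic.* The averages of $R$ and $R^*$ over $\sigma$ are $\frac12(1-\mathbb E[\Delta\hat\theta])$ and $\frac12(1-\frac12\mathbb E|\Delta|)$. Since $R\le R^*+\varepsilon/2$ at each pair,
$$
\mathbb E[\Delta\hat\theta]\ge\tfrac12\mathbb E|\Delta|-\varepsilon. \tag{8}
$$
Let $Z_i=\sum_t\psi_i(X_t)$ and $W=\sum_i\sigma_iZ_i$, and write $\Delta=2\rho W+Y$. The products $\prod_{t\in I}g_\sigma(X_t)$ are orthogonal for distinct index sets $I$. Hence $\mathbb EY=0$ and
$$
\mathbb EY^2=4\sum_{j\ge3,\ j\text{ odd}}\binom nj(\rho^2v)^j\le4(\sinh u^2-u^2)\le u^6 .
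$$
In particular, $|\mathbb E[Y\hat\theta]|\le\frac12\mathbb E|Y|\le u^3/2$.

Next, $\mathbb EW^2=nv$ and $\mathbb EW^4\le nv+3n(n-1)v^2\le3n^2v^2$. Hölder's inequality gives
$$
\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt{nv/3}.
$$
Substituting these estimates into (8) yields
$$
2\rho\,\mathbb E[W\hat\theta]\ge\frac u{\sqrt3}-u^3-\frac u4\ge\frac u6. \tag{9}
$$

*3) Each training sample reveals little about $W$.* Let $\mathcal F_t$ be generated by $X^n$, the random numbers of the test, and its first $t$ training samples. The likelihood of each sample involves at most one sign. The signs therefore remain independent given $\mathcal F_t$. Denote their conditional means by $\mu_i$, and set
$$
V_t=\mathbb E[W\mid\mathcal F_t]=\sum_i\mu_iZ_i.
$$
This is a bounded martingale with $V_0=0$.

Suppose the next sample $y$ has $\psi_i(y)\ne0$. Put $b=\pm\rho\psi_i(y)$, with the sign determined by the selected source. The predictive density at $y$ is $1+b\mu_i$. Only $\mu_i$ changes, and its increment is $b(1-\mu_i^2)/(1+b\mu_i)$. By the symmetry of $\psi_i$,
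$$
\int\frac{b^2(1-\mu_i^2)^2}{1+b\mu_i}\,d\nu=\int\frac{b^2(1-\mu_i^2)^2}{1-b^2\mu_i^2}\,d\nu\le\frac{\rho^2v}k .
$$
Each increment of $V_t$ thus has conditional variance at most $\rho^2v\|Z\|_2^2/k$, whichever source is selected. Orthogonality of the increments gives
$$
\mathbb E[V_\tau^2\mid X^n]\le\frac{\rho^2v}k\,\|Z\|_2^2\;\mathbb E[\tau\mid X^n].
$$
Since $\mathbb EV_\tau=0$, we have $\mathbb E[W\hat\theta]=\mathbb E[V_\tau\hat\theta]\le\frac12\mathbb E|V_\tau|$. Applying the Cauchy–Schwarz inequality twice, with $\mathbb E\|Z\|_2^2=nv$, we obtain
$$
2\rho\,\mathbb E[W\hat\theta]\le\rho\sqrt{\frac{\rho^2v}k}\sqrt{nv\,\mathbb E\tau}=u^2\sqrt{\frac{\mathbb E\tau}{nk}} .
$$
Together with (9), this gives $\mathbb E\tau\ge nk/(36u^2)=nk/(576\varepsilon^2)$. ∎

## VI. Proof of Proposition 2

Fix $x$ with $a(x)>0$ outside the null sets of Assumption 1, and abbreviate $F(x,b)$ to $F(b)$.

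### A. Proposed Test

Let $r=(r_0,r_1)$ be a positive probability vector, and put $u_j=w_j/r_j$. An *$(m,r)$-trial* consists of three steps.

1. Draw a label $J$ from $r$.
2. Draw $m+n$ fresh samples from $P_J$, with sum $B$. Draw $m$ fresh samples from $P_{1-J}$, with sum $A$.
3. Accept $J$ with probability
$$
\frac{u_JF(B)}{u_JF(B)+u_{1-J}F(A+S)}. \tag{10}
$$
Otherwise, accept neither label.

A *round* repeats trials with $r=(1/2,1/2)$ until a label is accepted. That label wins the round. The test $\Psi_{m,\gamma}$ plays independent rounds until one label leads by $\gamma$ wins, and outputs that label.

The batch sizes in step 2 differ by $n$ for a reason. By (2), weighting the longer batch by $F(B)$ has the effect of replacing $n$ of its samples by $x$. The two sources then play symmetric roles, as the next lemma shows.

### B. Performance Analysis

**Lemma 1.** An $(m,r)$-trial accepts the label $j$ with probability $a_j(x)c(x)$, where
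$$
c(x)=\mathbb E\left[\frac1{u_0F(A_0+S)+u_1F(A_1+S)}\right]>0
$$
and $A_0\sim f^m_{P_0}$, $A_1\sim f^m_{P_1}$ are independent.

*Proof.* The denominator in (10) is almost surely positive. Since $r_ju_j=w_j$, the probability of accepting $j$ is
$$
w_j\int f^{m+n}_{P_j}(b)F(b)\,\mathbb E\left[\frac1{u_jF(b)+u_{1-j}F(A_{1-j}+S)}\right]db .
$$
Apply (2) and substitute $b=A_j+S$. ∎

*1) Law of the decision.* The unknown factor $c(x)$ is the same for both labels. A round therefore ends almost surely, and $j$ wins with probability $a_j/a$. The gambler's ruin formula now gives (3).

*2) Expected stopping time.* The expected number of trials in a round is $1/(ac)$. In a round $u_j=2w_j$, so Jensen's inequality gives
$$
\frac1{c(x)}\le2\sum_jw_j\,\mathbb E[F(A_j+S)].
$$
Each trial uses $2m+n$ samples.

Put $\lambda=\frac12|\log(a_1/a_0)|$. The expected number of rounds is $\gamma\tanh(\gamma\lambda)/\tanh\lambda$, understood as a limit when $\lambda\in\{0,\infty\}$. This is at most $\gamma^2$. Given $x$, the rounds are i.i.d., so Wald's identity proves (4). Integrating over $x$ gives the bound on $N$ in (5).

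*3) Risk.* Let $j=j(x)$ and $z=a_j/a_{1-j}\le1$. By (3), the integrand of $R-R^*$ in (1) is at most
$$
a_{1-j}(1-z)z^\gamma=a_j(1-z)z^{\gamma-1}\le a_j/\gamma .
$$
Integration gives $R-R^*\le R^*/\gamma$. ∎

## VII. Discussion

### A. Scope of the Guarantees

Our criterion is the Bayes risk for given weights. We do not claim a multiplicative guarantee under an arbitrary distribution-dependent type-I constraint, as allowed in [1], [4]. We also do not treat sequentially observed testing samples.

The cost $N$ is averaged over the prior. For equal priors, each hypothesis separately satisfies $\mathbb E_\theta\tau\le2N$. Some rare testing sequences require long runs, and Theorem 3 shows that these cannot be cut off at a linear limit without losing an exponential factor. If $X^n$ comes from neither source, (3) remains valid for almost every $x$ with $a(x)>0$, but the average cost need not be linear.

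### B. More Than Two Hypotheses

With $H$ sources, choose $J$ uniformly. Draw $m+n$ samples from $P_J$ and $m$ samples from each other source, and accept $J$ with probability
$$
\frac{w_JF(B)}{w_JF(B)+\sum_{i\ne J}w_iF(A_i+S)} .
$$
The proof of Lemma 1 shows that $j$ is accepted with probability $H^{-1}a_j\,\mathbb E[1/\sum_iw_iF(A_i+S)]$. Repetition again gives an exact posterior sampler, which is $2$-competitive by the argument of Cover and Hart [22]. On a finite alphabet, Jensen's inequality and $m=n(d-1)$ give $N\le eH^2nd$. We do not know the optimal dependence on $H$.

### C. Comparison with Previous Work

The test of [1] stops early on typical data and otherwise continues to time $n^2$. We borrow this two-phase structure in Appendices A and C. The difference is that our second phase has an exactly known decision law, however close the distributions are to each other or to the boundary of the simplex.

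On a finite alphabet, the trial with $m=0$ reduces to rejection sampling, which waits for a simulated sequence with the same type as $x$. In that case $\kappa=\binom{n+d-1}{d-1}$, the number of types. Taking $m=n(d-1)$ reduces this factor to at most $e$ and introduces no bias.

## VIII. Conclusion

On a finite alphabet, sequential training samples can replace knowledge of the distributions up to a factor $1+\varepsilon$ in the Bayes risk. For equal priors and small $\varepsilon$, the worst-case expected cost is of order $nd/\varepsilon^2$. At a fixed pair of distinct distributions with full support, $n+o(n)$ expected samples suffice, whereas a hard limit must be at least quadratic to give a uniform guarantee. The best worst-case constant and the optimal order for smoothness $s>1$ remain open.

## Appendix A: Proofs of Theorems 1 and 4

### A. The Two-Phase Test

Set
$$
m_1=\lceil\sqrt n\log(n+1)\rceil\le n,\qquad m_2=n(d-1),\qquad\delta=\frac{\varepsilon^2}{2n^2},\qquad\gamma=\lceil2/\varepsilon\rceil .
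$$

*Phase 1.* Draw $m_1$ samples from each source. Let $G$ be a source whose empirical distribution is closest to $\hat P$ in $\ell_1$. Run one $(m_1,r)$-trial with $r_{1-G}=\delta$. If it accepts $G$, output $G$.

*Phase 2.* Otherwise, run $\Psi_{m_2,\gamma}$ on fresh samples.

For Theorem 4, use $\delta=1/(2n^2)$ and $\gamma=1$ instead, and let Phase 1 output either label if the trial accepts it. Given $x$ and $G$, both phases then output labels with probabilities proportional to $(a_0,a_1)$. This variant is therefore an exact posterior sampler.

### B. Uniform Bounds

Phase 1 uses $n+4m_1\le5n$ samples. By (7),
$$
N\le5n+2e\gamma^2(2d-1)n\le11\gamma^2nd.
$$
This gives $11nd$ for Theorem 4. For Theorem 1 it gives at most $99nd/\varepsilon^2$, because $\gamma\le3/\varepsilon$.

For the risk in Theorem 1, let $j=j(x)$ and $z=a_j/a_{1-j}$. Phase 1 can output $j$ only if $G=j$. In that case the trial accepts $1-j$ with probability at most $\delta$, so by Lemma 1 it accepts $j$ with probability at most $\delta z$. Hence $\Pr\{\hat\theta=j\mid x\}\le\delta z+z^\gamma$. The integrand of $R-R^*$ in (1) is then at most $a_j(\delta+1/\gamma)\le\varepsilon a_j$.

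### C. Asymptotic Cost

Let $\Lambda_j(x)=\mathbb E[\Lambda(x\mid A_j)]$ be the average of the Pólya law in (6), with $m=m_2$ and $A_j\sim f^{m_2}_{P_j}$. Suppose $\Psi_{m_2,\gamma}$ is started on fresh samples with conditional probability $\phi(x)$. By (4) and (6), its contribution to $N$ is at most
$$
11\gamma^2nd\,\max_j\sum_x\Lambda_j(x)\phi(x). \tag{11}
$$
Put $\zeta_n=\sqrt n(\log n)^{3/4}$.

**Lemma 2.** For fixed $d$, the $\Lambda_j$-probability that $\|S-nP_j\|_1>\zeta_n$ is negligible, uniformly in $P_j$.

*Proof.* The mean of $S_y$ is $n(m_2P_j(y)+1)/(m_2+d)$, which is within $d$ of $nP_j(y)$. Reveal the $m_2$ samples that form $A_j$, and then the $n$ urn draws. A sample changes the conditional mean of $S_y$ by at most $n/(m_2+d)\le1$. The $t$-th urn draw changes it by at most $1+(n-t)/(m_2+d+t)\le2$. Azuma's inequality and a union bound over $y$ give a probability $\exp(-\Omega((\log n)^{3/2}))$. ∎

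**Lemma 3.** Fix the prior and a pair in $\mathcal D$, and let $1/\delta$ grow at most polynomially. The probability of entering Phase 2 is at most $\delta$ plus a negligible term, uniformly over $x$ with $\|S-nP_j\|_1\le\zeta_n$.

*Proof.* Take $j=0$ and write $m=m_1$. By Hoeffding's inequality, $G=0$ except with negligible probability. Given $G=0$, the trial selects $J=0$ with probability $1-\delta$. In that case, again except with negligible probability,
$$
\|B-(m+n)P_0\|_1\le\zeta_n,\qquad\|A-mP_1\|_1\le m^{2/3}.
$$
Then $\|B-S-mP_0\|_1\le2\zeta_n=o(m)$. Since $P_0$ has full support, $B-S$ is a nonnegative count vector for large $n$. Applying (2) twice with $P=P_0$ gives
$$
\frac{F(A+S)}{F(B)}=\frac{f^m_{P_0}(A)\,f^{m+n}_{P_0}(B)}{f^{m+n}_{P_0}(A+S)\,f^m_{P_0}(B-S)}. \tag{12}
$$

We use the standard bounds [23, Ch. 11]
$$
(r+1)^{-d}e^{-r\mathrm D(b/r\Vert P)}\le f^r_P(b)\le e^{-r\mathrm D(b/r\Vert P)}.
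$$
They give $f^m_{P_0}(A)\le e^{-m\mathrm D(P_1\Vert P_0)+o(m)}$ and $f^m_{P_0}(B-S)\ge e^{-o(m)}$. Moreover, $\|A+S-(m+n)P_0\|_1=O(m)$. Bounding the KL divergence by the $\chi^2$ divergence therefore gives
$$
f^{m+n}_{P_0}(A+S)\ge e^{-O(m^2/n+\log n)}=e^{-o(m)}.
$$
Thus (12) is at most $e^{-m\mathrm D(P_1\Vert P_0)+o(m)}$. By (10), the rejection probability is at most $w_1/(w_0\delta)$ times this quantity, which is negligible. ∎

In both variants, $\gamma$ and $1/\delta$ grow at most polynomially, and $\gamma^2n\delta=O(1/n)$. By Lemmas 2 and 3, the expression (11) is $o(1)$. Hence $N\le n+4m_1+o(1)$, as claimed.

### D. Converse Part of Theorem 4

Fix $x$ and a finite record of selected sources and training samples after which the sampler outputs $j$ with positive probability. As a function of the pair, the probability of this record and output is a positive constant times a monomial in the entries of $P_0,P_1$. By exactness, it is at most $a_j(x)/a(x)$.

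Let $P_j(y)\to0$ while all other entries stay bounded away from zero. Then $a_j(x)/a(x)=O(P_j(y)^{S_y})$. The record must therefore contain at least $S_y$ copies of $y$ from source $j$. Summing over $y$ gives $\tau_j\ge n$. ∎

## Appendix B: Proofs of the Remaining Converses

### A. Proof of Theorem 2(b)

We use a change of measure, as in [1, Lemma 2]. Let $U$ be uniform. For small $v>0$, let $Q_0$ and $Q_1$ put mass $v$ and $2v$, respectively, on each symbol other than the first. Compare the pair $(Q_0,Q_1)$ under $\theta=0$ with the pair $(U,Q_1)$ under $\theta=1$.

In the first experiment, the probability of $\{\hat\theta=0\}$ tends to one. In the second, the hypothesis of the theorem and the Chernoff bound show that this probability is at most $e^{-nE+o(n)}$, where, for any fixed $s\in(0,1)$,
$$
E=-\log\sum_yU(y)^sQ_1(y)^{1-s}.
$$
Source $1$ is the same in both experiments. Data processing and Wald's identity give
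$$
n\,\mathrm D(Q_0\Vert Q_1)+\mathbb E_0[\tau_0]\,\mathrm D(Q_0\Vert U)\ge nE-o(n),
$$
which also holds trivially if the expectation is infinite.

As $v\to0$, we have $\mathrm D(Q_0\Vert Q_1)\to0$ and $E\to s\log d$, while $\mathrm D(Q_0\Vert U)\le\log d$. Take $s$ close to $1$ and then $v$ small. This proves the claim for $\theta=0$.

For $\theta=1$, compare $(Q_0,Q_1)$ under $\theta=1$ with $(Q_0,U)$ under $\theta=0$. The same argument applies, and one small value of $v$ serves both cases. ∎

### B. Proof of Theorem 3

Let $h=\lfloor n^2/(100M)\rfloor\le n/100$. If $h=0$, the bound follows from $R\ge R^*$. Otherwise $n\ge100$. For $z\in[0.48,0.52]$, define
$$
p_0=\frac{9^z-1}8,\qquad p_1=1-\frac{9^{1-z}-1}8 .
$$
Both $p_0$ and $1-p_1$ lie in $[0.23,0.27]$. Let $P_j$ put mass $p_j$ on the first symbol and spread the rest uniformly. All probabilities are then at least $1/(5d)$.

The number $K$ of occurrences of the first symbol in $X^n$ is sufficient for this family. Its binomial laws $b_0,b_1$ satisfy $b_1(i)/b_0(i)=9^{i-nz}$, and
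$$
b_0(i+1)\le\tfrac12b_0(i)\quad(i\ge0.48n),\qquad b_1(i-1)\le\tfrac12b_1(i)\quad(i\le0.52n). \tag{13}
$$
If $nz$ is an integer, then $b_0(nz)=b_1(nz)$, and summing the two geometric tails gives $2R^*\le3b_0(nz)$.

Put $k=\lfloor n/2\rfloor$, and consider the two pairs with $z_\pm=(k\pm h)/n\in[0.48,0.52]$. Let $C$ be the larger of their two ratios $R/R^*$. By (13), we have $b_0(k)\ge2^hb_0(nz_+)$ at $z_+$, and $b_1(k)\ge2^hb_1(nz_-)$ at $z_-$. Consequently,
$$
\Pr\nolimits_+\{\hat\theta=1\mid K=k\}+\Pr\nolimits_-\{\hat\theta=0\mid K=k\}\le6C\,2^{-h}. \tag{14}
$$

Given $K=k$, the law of $X^n$ is the same at both pairs. Since $|dp_j/dz|\le0.862$, each training sample contributes a KL divergence of at most
$$
\frac{(0.862\cdot2h/n)^2}{0.23\cdot0.77}\le\frac{17h^2}{n^2}.
$$
The conditional laws of the whole run therefore have divergence at most $17Mh^2/n^2\le0.17h$.

The Bretagnolle–Huber inequality [24, Lemma 2.6] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm D(P\Vert Q)}$ for every event $E$. Applying it to (14) gives
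$$
C\ge\frac1{12}e^{(\log2-0.17)h}\ge\frac1{12}e^{h/2}\ge\frac1{20}e^{n^2/(200M)} .
$$

Now let $d\ge3$, and consider the following two pairs on the first three symbols:
$$
\big((\tfrac12,\tfrac12,0),(0,0,1)\big),\qquad\big((1,0,0),(0,\tfrac12,\tfrac12)\big).
$$
Both have $R^*=0$. Consider the event that $X^n$ consists of symbol $2$, the first $M$ samples of source $0$ are all symbol $1$, and the first $M$ samples of source $1$ are all symbol $3$. It has positive probability under the first pair with $\theta=0$ and under the second pair with $\theta=1$. The test behaves identically on this event in both cases, so $R>0$ in one of them. ∎

## Appendix C: Proof of Corollary 2

The constraint implies $\mathbb E_0\tau_0\le\alpha n+1$ and $\mathbb E_1\tau_1\le\beta n+1$. The negative statement thus follows from Theorem 2(b).

Suppose $\alpha,\beta\ge1$, and use one sample per source per time step. At time $n-1$, let $\hat P_0,\hat P_1$ be the empirical distributions of the training samples. If $\|\hat P_j-\hat P\|_1\le2\zeta_n/n$ for some $j$, output such a label. Otherwise, run $\Psi_{m_2,\gamma}$ with $\gamma=n$.

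By Lemma 2 and Hoeffding's inequality, the sums in (11) are negligible for this test, uniformly over all pairs. The expected additional time is therefore at most $1$ under each hypothesis once $n$ is large, and the constraint holds.

Fix a pair in $\mathcal D$, and let $\varphi(s)=-\log\sum_yP_0(y)^sP_1(y)^{1-s}$. By the method of types, the probability of an error at time $n-1$ has exponent at least
$$
\min_V\{\mathrm D(V\Vert P_0)+\mathrm D(V\Vert P_1)\}=2\varphi(1/2).
$$
By Chernoff's theorem [23, Ch. 11], $R^*$ has exponent $\varphi(s^*)=\max_{s\in[0,1]}\varphi(s)$. The function $\varphi$ is strictly concave and vanishes at $0$ and $1$. Hence $s^*\in(0,1)$ and
$$
2\varphi(1/2)\ge\frac{\varphi(s^*)}{\max\{s^*,1-s^*\}}>\varphi(s^*).
$$
Errors at time $n-1$ therefore contribute $o(R^*)$. By (5), later errors contribute at most $(1+1/n)R^*$. Thus $R/R^*\to1$. ∎
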